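\documentclass[11pt]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\numberwithin{equation}{section}

\title[On almost sure uniqueness]{On Almost Sure Uniqueness of the Value Function\\ for Infinite Horizon Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study an undiscounted, nonautonomous and nonconvex control problem on a compact state set, under uniform growth and viability assumptions. A bounded nondegenerate random potential is added to the running cost. It is independent on different intervals $[n,n+1]$ and has amplitude $\eps_n$, which may be arbitrarily small and may tend to zero.

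If $\sum\eps_n^2=\infty$, then, almost surely, any two solutions of the Dynamic Programming Principle that are Lipschitz continuous in the state, uniformly in time, differ by a constant. Under a uniform Lipschitz controllability condition, almost surely, there is exactly one finite solution up to a constant, it is the normalized limit of the finite-horizon values, and finite, weakly agreeable, agreeable and weakly overtaking optimality coincide.

The threshold is exact: whenever $\sum\eps_n^2<\infty$, these conclusions fail almost surely for one smooth scalar problem. Overtaking optimality cannot be added to the list.
\end{abstract}

\maketitle

\section{Introduction}

The cost of an infinite-horizon problem may diverge, and many optimality criteria have been proposed to deal with this. Among them are finite optimality \cite{Halkin}, overtaking and weakly overtaking optimality \cite{CHL}, and agreeable and weakly agreeable optimality \cite{HM,Carlson}. In general they select different controls, or none.

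Khlopin \cite{Kh} treats such criteria in a common way. A criterion is matched with a solution of the Dynamic Programming Principle (DPP). If this solution is Lipschitz continuous, it supplies the sensitivity relations for the maximum principle. However, DPP has no terminal condition and may have many solutions. Weak agreeability alone leads to a family of them, indexed by sequences of horizons. The two kinds of agreeability are identified in \cite[Theorem~5.7]{Kh} under the hypothesis that the finite-horizon values converge to a locally Lipschitz function. We ask how often there really is more than one value function.

The known uniqueness and convergence results mostly rely on convexity or on some invariance in time. For the convex theory, see \cite{CHL}. For autonomous Tonelli problems the normalized finite-horizon values converge \cite{Fathi}; without strict convexity they need not \cite{BS}. Ma\~n\'e \cite{Mane} proved uniqueness of the minimizing measure for generic autonomous or periodic potentials. For nonautonomous variational problems, Zaslavski \cite{Z} proved that the turnpike property is generic in the sense of Baire category. The closest probabilistic results are the ``one force -- one solution'' theorems for randomly forced Hamilton--Jacobi equations \cite{EKMS,IK,IKZ,BK}. There the forcing is stationary in time.

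We allow arbitrary dependence on time, subject to the uniform bounds (A1) and (A2) below, and take a compact state set. We perturb the cost by a bounded nondegenerate random potential with amplitudes $\eps_n$. Suppose that $\sum\eps_n^2=\infty$; for instance, $\eps_n=\eps/\sqrt{n+1}$ with any $\eps\in(0,1]$. Then the following statements hold almost surely.
\begin{itemize}
\item Up to a constant, there is at most one value function that is Lipschitz in the state uniformly in time (Theorem~\ref{unique}). No controllability is needed.
\item If the finite-horizon values are uniformly Lipschitz, then they converge after normalization, and weakly agreeable processes are agreeable (Theorem~\ref{agree}).
\item Under the controllability condition (C), there is just one finite value function up to a constant, and the four criteria named in the abstract coincide (Theorem~\ref{all}). In particular, Halkin's criterion, which says nothing about infinity, already implies weakly overtaking optimality. If the problem is also convex and coercive in the control, an optimal process exists.
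\end{itemize}
If $\sum\eps_n^2<\infty$, each of the uniqueness, convergence and equivalence statements fails (Example~\ref{sharp}).

The proof follows an idea of Imry and Ma \cite{IM}, made rigorous by Aizenman and Wehr \cite{AW}: a quantity determined by boundary conditions is bounded, while a martingale estimate forces it to fluctuate. For systems without a monotonicity property, that argument gives uniqueness of spatial averages; see \cite{DHP}. To obtain uniqueness of the value function itself, we vary the noise in a random direction, namely the difference of the two competing value functions one step later. Concavity of the Bellman operator then gives the required sign.

Section~\ref{defs} contains the definitions, and Section~\ref{sec:unique} the uniqueness theorem. Sections~\ref{sec:agree} and~\ref{sec:over} apply it to the optimality criteria. Section~\ref{sec:lip} verifies the Lipschitz hypotheses for three classes of systems. Examples conclude the paper.

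\section{Problem Statement and Definitions}\label{defs}

{\bf The control problem.}
Fix a compact set $X\subset\R^m$, a point $b_*\in X$ and a closed set $P\subset\R^l$. Consider the problem
\begin{eqnarray}
&&\textrm{Minimize }\int_0^{\infty}\big[f_0(t,x,u)+\zeta(t,x)\big]\,dt\nonumber\\
&&\textrm{subject to }\dot x=f(t,x,u),\quad u\in P,\quad x\in X,\label{sys}
\end{eqnarray}
with continuous $f$ and $f_0$. The set $X$ may be an invariant set, an embedded manifold or a state constraint. A {\it process} is a pair $z=(x,u)$ that satisfies \eqref{sys} a.e.\ on an interval, where the motion $x$ is locally absolutely continuous, $u$ is measurable, and $f_0(t,x(t),u(t))$ is locally summable. Throughout the paper we assume:
\begin{itemize}
\item[(A1)] for each $\eta>0$ there is $M_\eta\ge0$ such that $|f|\le\eta f_0+M_\eta$ on $\R_{\ge0}\times X\times P$;
\item[(A2)] there is $M\ge0$ such that from each position $(t,b)\in\R_{\ge0}\times X$ issues a process on $[t,\infty)$ along which $f_0\le M$ a.e.
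\end{itemize}
Condition (A1) holds, for example, if $f$ and $f_0$ are bounded. It implies $f_0\ge-M_1$.

For a function $v$ on $X$, let $\|v\|=\sup|v|$, $\osc v=\sup v-\inf v$ and $\bar v=v-v(b_*)$. Lipschitz continuity on $X$ refers to a fixed metric that generates the topology of $X$. Thus H\"older continuity with a fixed exponent is included. Let $\K_L$ be the compact set of $L$-Lipschitz functions vanishing at $b_*$.

{\bf The random potential.}
Let $\mathcal{E}$ be the space of continuous functions on $[0,1]\times X$ that vanish for $t=0$ and $t=1$. Fix $e_1,e_2,\dots\in\mathcal{E}$ with dense linear span and with $\sum_k\|e_k\|\le1$. One may take small multiples of the monomials in $(t,x)$, multiplied by $e^{-1/(t(1-t))}$.

Let $p\in C^1[-1,1]$ be an even probability density, positive on $(-1,1)$, with $p(\pm1)=0$ and $I=\int p'^2/p<\infty$. An example is $p(s)=\cos^2(\pi s/2)$. Let $\xi_{n,k}$, $n\ge0$, $k\ge1$, be independent with density $p$. We realize them as the coordinates of a point $\omega$ of the product $\Omega$ of copies of $(-1,1)$. Given numbers $\eps_n\in(0,1]$, set
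\[
\zeta(t,x)=\eps_n\sum_{k\ge1}\xi_{n,k}\,e_k(t-n,x),\qquad t\in[n,n+1].
\]
Thus $|\zeta|\le\eps_n$ on $[n,n+1]\times X$. Write $\xi_n=(\xi_{n,k})_{k\ge1}$, and let $\F_n$ be the $\sigma$-algebra generated by the {\it future} rows $\xi_n,\xi_{n+1},\dots$. The dependence on $\omega$ is usually not displayed.

{\bf On the dynamic programming principle.}
Let $J(z;t,T)$ be the integral of $f_0+\zeta$ along $z$ over $[t,T]$. For $g:X\to\R\cup\{+\infty\}$, set
\[
S_{t,T}\,g(b)=\inf\big\{J(z;t,T)+g(x(T))\,:\,x(t)=b\big\},\qquad V^T(t,\cdot)=S_{t,T}\,0 .
\]
If $\iota_c$ equals $0$ at $c$ and $+\infty$ elsewhere, then $W_{t,T}(b,c)=S_{t,T}\,\iota_c(b)$ is the value of the problem with fixed ends.

We have $S_{t,T}=S_{t,s}S_{s,T}$ for $t\le s\le T$. By (A1) and (A2), $S_{t,T}$ maps bounded functions to bounded functions. It is monotone and commutes with the addition of constants. Hence it is nonexpansive with respect to both $\|\cdot\|$ and $\osc$. As an infimum of affine maps, it is pointwise {\it concave} in $g$. Finally,
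\begin{equation}\label{cont}
\|S^{\omega}_{t,T}\,g-S^{\omega'}_{t,T}\,g\|\le\int_t^T\|\zeta^\omega(s,\cdot)-\zeta^{\omega'}(s,\cdot)\|\,ds .
\end{equation}
In particular, $S_{t,T}\,g$ is continuous in $(\omega,g)$ for bounded $g$.

\begin{definition}
A {\it value function} is a function $\V:\R_{\ge0}\times X\to\R$ such that $\V(t,\cdot)=S_{t,T}\V(T,\cdot)$ whenever $t\le T$. It is {\it uniformly Lipschitz} if the functions $\V(t,\cdot)$, $t\ge0$, have a common Lipschitz constant.
\end{definition}

{\bf On conditions of optimality.}
Let $z=(x,u)$ be a process on $[t_0,\infty)$. Its {\it loss} with respect to a value function $\V$ is
\[
\ell_z(t)=J(z;t_0,t)+\V(t,x(t))-\V(t_0,x(t_0)).
\]
By DPP, the loss is nonnegative and nondecreasing.

\begin{definition}
The process $z$ is called
\begin{itemize}
\item {\it optimal in view of} $\V$ \cite{Kh} if $\ell_z\equiv0$;
\item {\it finitely optimal} if $J(z;t_0,T)=W_{t_0,T}(x(t_0),x(T))$ for all $T>t_0$;
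\item {\it agreeable} ({\it weakly agreeable}) if, for every $t\ge t_0$, the limit (the lower limit) of
\begin{equation}\label{regret}
J(z;t_0,t)+V^T(t,x(t))-V^T(t_0,x(t_0))
\end{equation}
as $T\to\infty$ is zero;
\item {\it overtaking} ({\it weakly overtaking}) {\it optimal} if the lower (the upper) limit of $J(z';t_0,T)-J(z;t_0,T)$ as $T\to\infty$ is nonnegative for every process $z'$ issuing from $(t_0,x(t_0))$.
\end{itemize}
\end{definition}

\section{Uniqueness of the Value Function}\label{sec:unique}

\begin{theorem}\label{unique}
Let $\sum\eps_n^2=\infty$. Then there is a set $\Omega_0$ of probability one such that, for $\omega\in\Omega_0$, any two uniformly Lipschitz value functions differ by a constant.
\end{theorem}

We need three lemmas. For a finitely supported sequence $\theta$, denote by $\omega+_n s\theta$ the point obtained from $\omega$ by replacing $\xi_n$ with $\xi_n+s\theta$. It lies in $\Omega$ for small $|s|$. For integers $n_0<N$, set $\Lambda=\sum_{n=n_0}^{N-1}\eps_n^2$.

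{\bf Variations of the noise.}

\begin{lemma}\label{parts}
Let $\Theta$ be a finite set of finitely supported sequences. For $n_0\le n<N$, let $\theta_n$ be an $\F_{n+1}$-measurable random element of $\Theta$. Let $G:\Omega\to\R$ be bounded, measurable, and Lipschitz in each of the rows $\xi_{n_0},\dots,\xi_{N-1}$ with respect to the supremum norm, uniformly in the other rows. Then
\[
D_nG(\omega)=\frac{d}{ds}G\big(\omega+_n s\theta_n(\omega)\big)\Big|_{s=0}
\]
exists almost surely, and
\[
\E\sum_{n=n_0}^{N-1}\eps_nD_nG\le c_\Theta\sqrt{\Lambda}\,\sup|G|,\qquad c_\Theta^2=I\max_{\theta\in\Theta}\sum_k\theta_k^2 .
\]
\end{lemma}

{\it Proof.}
Set $Z_n=-\sum_k\theta_{n,k}\,p'(\xi_{n,k})/p(\xi_{n,k})$. The direction $\theta_n$ does not depend on $\xi_n$, and it involves finitely many coordinates. Fix all other variables and apply Rademacher's theorem and integration by parts. This shows that $D_nG$ exists a.s.\ and that $\E D_nG=\E(GZ_n)$.

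The variable $Z_n$ is $\F_n$-measurable, $\E(Z_n\,|\,\F_{n+1})=0$, and $\E Z_n^2\le c_\Theta^2$. Hence the $Z_n$ are orthogonal, and $\E\big(\sum\eps_nZ_n\big)^2\le c_\Theta^2\Lambda$. The Cauchy--Schwarz inequality completes the proof. \qed

The next lemma says that a variation of $\xi_n$ can imitate a terminal cost at time $n+1$.

\begin{lemma}\label{imitate}
Let $L,C,\eta>0$. There is a finite set $\Theta\ni0$ of finitely supported sequences and a Borel map $h\mapsto\theta[h]\in\Theta$, defined for bounded $h$ within $\|\cdot\|$-distance $\eta$ of $\K_L$, with the following property. For all such $h$, all $n$ and $\omega$, all $v$ with $\osc v\le C$, and all sufficiently small $|s|$,
\[
\big\|S^{\,\omega+_n s\theta[h]}_{n,n+1}\,v-S^{\,\omega}_{n,n+1}(v+s\eps_nh)\big\|\le3\eta\,\eps_n|s| .
\]
\end{lemma}

{\it Proof.}
For small $|s|$, both potentials are bounded by $1$, and both terminal costs have oscillation at most $C+1$. By (A2), both infima may therefore be restricted to processes with $\int_n^{n+1}f_0\,dt\le C'=M+C+4$. By (A1), such processes satisfy
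\[
|x(n+t)-x(n+1)|\le\beta(C'+M_1)+M_\beta(1-t)\qquad\forall\, t\in[0,1],\ \beta>0 .
\]
Take an $\eta$-net $h_1,\dots,h_q$ of $\K_L$. By the last inequality, there is $\gamma\in(0,1)$, independent of $n$, such that
\[
|h_i(x(n+t))-h_i(x(n+1))|\le\eta/2
\]
for all these processes, all $i$, and all $t\in[1-\gamma,1]$. Let $\chi$ be a continuous probability density with support in $(1-\gamma,1)$. Choose finitely supported $\theta^i$ so that $\sum_k\theta^i_ke_k$ differs from $\chi(t)h_i(x)$ by at most $\eta/2$.

Set $\theta[h]=\theta^i$ for the first $i$ with $\|h-h_i\|\le2\eta$. Along each of the processes above,
\[
\Big|\int_0^1\sum_k\theta^i_k\,e_k(t,x(n+t))\,dt-h(x(n+1))\Big|\le3\eta .
\]
Multiply by $\eps_n|s|$ and take infima. \qed

{\bf The main estimate.}
Fix $L$ and set $R=L\diam X$. Call a function $v$ {\it $\eta$-good} if $\osc(v-w)\le\eta$ for some $w\in\K_L$.

\begin{lemma}\label{key}
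Let $\delta>0$ and $\eta\in(0,1]$. Let $g,g'$ be $\F_N$-measurable random elements of $\K_L$ with finitely many values, and set $v_n=S_{n,N}\,g$, $v_n'=S_{n,N}\,g'$. Let $E$ be the event that $v_n$ and $v'_n$ are $\eta$-good for all $n_0\le n\le N$ and that $\osc(v_{n_0}-v'_{n_0})\ge\delta$. Then
\[
\Prob(E)\le c\,\eta+c'\Lambda^{-1/2}.
\]
Here $c$ depends only on $R$ and $\delta$, and $c'$ does not depend on $n_0,N,g,g'$.
\end{lemma}

{\it Proof.}
Set $\Delta_n=v_n-v_n'$, so that $\|\Delta_n\|\le\|g-g'\|\le2R$. We omit the index $n_0$ from $v_{n_0},v'_{n_0},\Delta_{n_0}$. Set $\lambda=1+4(R+1)/\delta$ and
\begin{gather*}
\Psi(r)=\inf_X\,(v'+r\Delta),\qquad G=\Psi(-\lambda)-\Psi(\lambda),\\
Y=\frac{2\Psi(0)-\Psi(-\lambda)-\Psi(\lambda)}{\lambda}.
\end{gather*}
The function $\Psi$ is concave, so $Y\ge0$. Also $|G|\le4\lambda R$. Since
\[
\Psi(\lambda)\le\sup v'+\lambda\inf\Delta,\qquad\Psi(-\lambda)\le\sup v'-\lambda\sup\Delta,
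\]
we have $Y\ge\osc\Delta-2\osc v'/\lambda$. Hence $Y\ge\delta/2$ on $E$. We will use $G$ in the form
\begin{equation}\label{G}
G=\inf_X\big[(1+\lambda)v'-\lambda v\big]-\inf_X\big[\lambda v-(\lambda-1)v'\big].
\end{equation}
This expression is unchanged when the same constant is added to $v$ and $v'$. It changes by at most $4\lambda\beta$ when each of $v,v'$ changes by at most $\beta$.

Let $B_n\in\F_{n+1}$ be the event that $v_{n+1}$ and $v'_{n+1}$ are $\eta$-good. On $B_n$, the function $\bar\Delta_{n+1}$ is within $2\eta$ of $\K_{2L}$. Apply Lemma~\ref{imitate} with the parameters $2L$, $R+1$, $2\eta$. Set $\theta_n=\theta[\bar\Delta_{n+1}]$ on $B_n$ and $\theta_n=0$ elsewhere.

Fix $\omega\in B_n$ and a small $s>0$, and set $\sigma=s\eps_n$. Define
\[
\varphi(r)=S_{n_0,n+1}\big(v'_{n+1}+r\Delta_{n+1}\big),\qquad r\in\R .
\]
Then $\varphi(0)=v'$ and $\varphi(1)=v$. Replacing $\omega$ with $\omega+_n s\theta_n$ does not affect $v_{n+1}$, $v'_{n+1}$ or $S_{n_0,n}$. By Lemma~\ref{imitate}, it therefore turns $v'$ into $\varphi(\sigma)$ and $v$ into $\varphi(1+\sigma)$, up to a common constant and errors of at most $6\eta\sigma$. Since $\varphi$ is pointwise concave,
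\[
\varphi(\sigma)\ge v'+\sigma\Delta,\qquad\varphi(1+\sigma)\le v+\sigma\Delta .
\]
Substitute these bounds into \eqref{G}, and then use the concavity of $\Psi$:
\begin{align*}
G(\omega+_n s\theta_n)&\ge\Psi(-\lambda+\sigma)-\Psi(\lambda+\sigma)-24\lambda\eta\sigma\\
&\ge G(\omega)+\sigma\,\frac{\Psi(0)-\Psi(-\lambda)}{\lambda}-\sigma\,\frac{\Psi(\lambda)-\Psi(0)}{\lambda}-24\lambda\eta\sigma\\
&=G(\omega)+\sigma\,(Y-24\lambda\eta).
\end{align*}

Outside $B_n$ we have $D_nG=0$, and $E\subset B_n$. Thus, almost surely,
\[
D_nG\ge\eps_n\Big(\frac\delta2\,\mathbf{1}_E-24\lambda\eta\Big),\qquad n_0\le n<N .
\]
By \eqref{cont}, Lemma~\ref{parts} applies to $G$. It gives
\[
\Lambda\Big(\frac\delta2\,\Prob(E)-24\lambda\eta\Big)\le4\lambda R\,c_\Theta\sqrt\Lambda .\qed
\]

{\bf Proof of Theorem~\ref{unique}.}
It suffices to treat one integer Lipschitz constant $L$. Let $\mathcal{V}_n(\omega)$ be the set of all sequences $(w_k)_{k\ge n}$ in $\K_L$ with $w_k=\overline{S_{k,k+1}w_{k+1}}$. Truncation maps $\mathcal{V}_n$ into $\mathcal{V}_{n+1}$. Let $\mathcal{V}=\bigcup_n\mathcal{V}_n$. For $w,w'\in\mathcal{V}$, the numbers $\osc(w_k-w'_k)$ are bounded and nondecreasing in $k$. Their limit $\dist(w,w')$ is a pseudometric.

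We show that $\diam\mathcal{V}=0$ almost surely, where the empty set has diameter zero. This is enough. Indeed, two value functions with Lipschitz constant $L$ then differ by a constant at each integer time, and by DPP they differ by one and the same constant at all times.

Fix $\delta>0$ and $0<\eta\le\min\{1,\delta/8\}$. If finitely many elements of $\mathcal{V}$ are at mutual distances greater than $\eta/2$, then so are their $k$th terms for a large $k$. Since $\K_L$ is compact, the number of such elements is bounded. Hence $\mathcal{V}$ has a finite $\eta/2$-net.

Let $A_n$ be the set of $\omega$ for which $\diam\mathcal{V}>2\delta$ and $\mathcal{V}$ has a finite $\eta/2$-net $\mathcal{M}\subset\mathcal{V}_n$ with
\begin{equation}\label{net}
\osc(w_n-w'_n)\ge\dist(w,w')-\eta\qquad\forall\, w,w'\in\mathcal{M}.
\end{equation}
The sets $A_n$ increase, and their union is $\{\diam\mathcal{V}>2\delta\}$.

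Fix $n_0<N$ and a nonrandom finite $\eta/2$-net $\mathcal{N}$ of $\K_L$ with respect to $\osc$. Let $\mathcal{N}(\omega)$ consist of those $g\in\mathcal{N}$ for which $\osc(g-w_N)\le\eta/2$ for some $w\in\mathcal{V}_N(\omega)$. The set $\{\omega:g\in\mathcal{N}(\omega)\}$ depends only on $\xi_N,\xi_{N+1},\dots$. It is closed, by \eqref{cont} and the compactness of $\K_L^{\mathbb{N}}$. Let $(g,g')$ be the first pair in $\mathcal{N}(\omega)$, in a fixed ordering, that maximizes $\osc(g-g')$. If $\mathcal{N}(\omega)$ is empty, set $g=g'=0$. This pair is $\F_N$-measurable.

Let $\omega\in A_{n_0}$, with the corresponding net $\mathcal{M}$. Some $w,w'\in\mathcal{M}$ are at distance greater than $2\delta-\eta$. By \eqref{net}, $\osc(w_N-w'_N)\ge2\delta-2\eta$. Hence $\osc(g-g')\ge2\delta-3\eta$.

Next, there are $\hat w,\hat w'\in\mathcal{M}$ with $\osc(g-\hat w_N)\le\eta$ and $\osc(g'-\hat w'_N)\le\eta$. In the notation of Lemma~\ref{key}, nonexpansiveness gives
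\[
\osc(v_n-\hat w_n)\le\eta,\qquad\osc(v'_n-\hat w'_n)\le\eta\qquad(n_0\le n\le N).
\]
So all $v_n,v'_n$ are $\eta$-good. Moreover, $\dist(\hat w,\hat w')\ge2\delta-5\eta$, and \eqref{net} yields
\[
\osc(v_{n_0}-v'_{n_0})\ge2\delta-8\eta\ge\delta .
\]
Thus $A_{n_0}\subset E$. Let $N\to\infty$ in Lemma~\ref{key}, so that $\Lambda\to\infty$. The outer probability of $A_{n_0}$ is then at most $c\eta$. Outer probability is continuous along increasing sequences of sets, so the same bound holds for $\{\diam\mathcal{V}>2\delta\}$. Let $\eta\to0$, and then $\delta\to0$. \qed

\section{On Agreeable Control}\label{sec:agree}

The following compactness lemma holds for every $\omega$ and all amplitudes.

\begin{lemma}\label{compact}
Let $T_j\to\infty$ and $g_j:X\to\R\cup\{+\infty\}$. Suppose that, for some $L$ and $\tau$, the functions $V_j(t,\cdot)=S_{t,T_j}\,g_j$ are finite and $L$-Lipschitz whenever $t\le T_j-\tau$. Then a subsequence of $V_j-V_j(0,b_*)$ converges, uniformly on $X$ for each $t$, to a uniformly Lipschitz value function that vanishes at $(0,b_*)$.
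\end{lemma}

{\it Proof.}
For large $j$, the number $V_j(0,b_*)$ lies between $\min V_j(n,\cdot)-n(M_1+1)$ and $\max V_j(n,\cdot)+n(M+1)$. Hence the functions $V_j(n,\cdot)-V_j(0,b_*)$ are bounded and $L$-Lipschitz for each integer $n$. A diagonal subsequence converges uniformly at all integer times. The operators $S_{t,T}$ are nonexpansive, so this subsequence converges uniformly at every time, and DPP passes to the limit. \qed

\begin{theorem}\label{agree}
Let $\sum\eps_n^2=\infty$ and $\omega\in\Omega_0$. Suppose that, for some $L$ and $\tau$, which may depend on $\omega$, the function $V^T(t,\cdot)$ is $L$-Lipschitz whenever $T\ge t+\tau$. Then the limit
\[
\V(t,b)=\lim_{T\to\infty}\big[V^T(t,b)-V^T(0,b_*)\big]
\]
exists, uniformly in $b$ for each $t$, and is a uniformly Lipschitz value function. For a process issuing from any position, the following conditions are equivalent:
\begin{enumerate}
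\item it is weakly agreeable;
\item it is agreeable;
\item it is optimal in view of $\V$.
\end{enumerate}
\end{theorem}

{\it Proof.}
By Lemma~\ref{compact}, every sequence of horizons has a convergent subsequence. By Theorem~\ref{unique}, all these limits coincide. Consequently, expression \eqref{regret} converges to $\ell_z(t)$, and each of the three conditions means that $\ell_z\equiv0$. \qed

\section{On Finite and Weakly Overtaking Optimality}\label{sec:over}

We now impose a controllability condition. It requires that a process can be joined from a nearby point at a proportionally small cost. Section~\ref{sec:lip} gives sufficient conditions in terms of the data.
\begin{itemize}
\item[(C)] There are $\tau,L>0$ such that $W_{t,t+\tau}(\cdot,c)$ is finite and $L$-Lipschitz for all $\omega\in\Omega$, $t\ge0$ and $c\in X$.
\end{itemize}

\begin{theorem}\label{all}
Assume {\rm(C)} and $\sum\eps_n^2=\infty$. Then the following statements hold almost surely.
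\begin{enumerate}
\item There is exactly one value function $\V$ with $\V(0,b_*)=0$. Let $T_j\to\infty$, and let each $g_j:X\to\R\cup\{+\infty\}$ be bounded below and finite somewhere. Then, for every $t$, uniformly in $b$,
\begin{equation}\label{limit}
S_{t,T_j}\,g_j(b)-S_{0,T_j}\,g_j(b_*)\to\V(t,b).
\end{equation}
\item For a process issuing from any position, finite optimality, weak agreeability, agreeability, weakly overtaking optimality and optimality in view of $\V$ are equivalent.
\item All optimal processes issuing from $(0,b_*)$ have the same motion.
\item Suppose also that $P$ is convex, $f$ is affine in $u$, $f_0$ is convex in $u$, and $f_0\ge|u|^2/K-K$ for some $K>0$. Then an optimal process issues from every position.
\end{enumerate}
\end{theorem}

{\bf Proof of statement (1).}
For $T\ge t+\tau$,
\[
S_{t,T}\,g=\inf_{c\in X}\big[W_{t,t+\tau}(\cdot,c)+S_{t+\tau,T}\,g(c)\big].
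\]
This is an infimum of $L$-Lipschitz functions, so it is $L$-Lipschitz whenever it is finite. Hence every value function is uniformly Lipschitz. If $g$ is bounded below and finite somewhere, then $S_{t,T}\,g$ is finite by (A1), (A2) and (C). For $\omega\in\Omega_0$, the statement now follows from Lemma~\ref{compact} and Theorem~\ref{unique}. \qed

{\bf Processes with bounded loss.}
Weak overtaking compares $\V$ along two motions, so it needs a second probabilistic argument. For every $\omega$, define pointwise
\[
h_n=\limsup_{j\to\infty}\overline{V^j(n,\cdot)}.
\]
This is an $\F_n$-measurable element of $\K_L$, and $h_n=\overline{\V(n,\cdot)}$ on $\Omega_0$. By \eqref{cont}, replacing $\omega$ with $\omega+_n s\theta$ changes each $h_k$, $k\le n$, by at most $2|s|\eps_n\max_i|\theta_i|$. It does not change $h_k$ for $k>n$. As before, $R=L\diam X$.

\begin{lemma}\label{loss}
Assume {\rm(C)} and $\sum\eps_n^2=\infty$. Almost surely, any two processes $z=(x,u)$ and $z'=(x',u')$ with bounded loss satisfy
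\[
\liminf_{n\to\infty}\big[\V(n,x'(n))-\V(n,x(n))\big]\le0 .
\]
\end{lemma}

{\it Proof.}
{\it Step 1.} Let $\omega\in\Omega_0$, let $z$ have bounded loss, and let $\beta>0$. We claim that some process issuing from $(0,b_*)$ eventually coincides with $z$ and has loss at most $\beta$.

Choose $t$ with $\ell_z(\infty)-\ell_z(t)<\beta/2$. By \eqref{limit} with $g_j=\iota_{x(j)}$,
\[
W_{0,j}(b_*,x(j))-W_{t,j}(x(t),x(j))\to-\V(t,x(t)).
\]
Since $W_{t,j}(x(t),x(j))\le J(z;t,j)$, for large $j$ we obtain
\[
W_{0,j}(b_*,x(j))+\V(j,x(j))<\ell_z(j)-\ell_z(t)+\beta/2 .
\]
Go from $(0,b_*)$ to $(j,x(j))$ by a nearly optimal process, and then follow $z$. This proves the claim.

{\it Step 2.} Fix $N$. Set $\Lambda=\sum_{n<N}\eps_n^2$ and $\mu=(\eps_n^2/\Lambda)_{0\le n<N}$. Define a finite concave function of $\rho\in\R^N$ by
\[
F(\rho)=\inf_{x(0)=b_*}\Big[J(z;0,N)+h_N(x(N))+\sum_{n<N}\rho_n\,h_{n+1}(x(n+1))\Big].
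\]
Write $F_r=F(r\mu)$ for $|r|\le1$. Then $|F_r-F_0|\le|r|R$. Also $F_r=U_0(b_*)$, where
\[
U_N=h_N,\qquad U_n=S_{n,n+1}\big(U_{n+1}+r\mu_nh_{n+1}\big).
\]
On $\Omega_0$, the function $U_{n+1}+r\mu_nh_{n+1}$ is within $R$ of $\V(n+1,\cdot)$ plus a constant. Its oscillation is therefore at most $3R$.

Apply Lemma~\ref{imitate} with the parameters $L$, $3R$, $\eta$. Set $\theta_n=\theta[h_{n+1}]$, and let $Q$ bound the entries of all sequences in $\Theta$. Fix $r\in(0,1]$ and set $\kappa=3\eta+2rQ$. For $\omega\in\Omega_0$ and small $|s|$,
\begin{equation}\label{tilt}
\big|F_{\pm r}(\omega+_n s\theta_n)-F(\pm r\mu+s\eps_n\mathbf{1}_n)\big|\le\kappa\,\eps_n|s|,
\end{equation}
where $\mathbf{1}_n$ is the $n$th coordinate vector and $F$ is taken at $\omega$. Indeed, freezing the functions $h_k$ at their values at $\omega$ causes an error of at most $2rQ\eps_n|s|$, because $\sum\mu_k=1$ and $h_N$ does not change. After that, Lemma~\ref{imitate} applies to the $n$th step of the recursion.

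Let $\gamma^\pm$ be supergradients of $F$ at $\pm r\mu$. Use \eqref{tilt} with $s\downarrow0$ for $F_r$ and with $s\uparrow0$ for $F_{-r}$. Almost surely,
\[
D_nF_r\le\eps_n(\gamma_n^++\kappa),\qquad D_nF_{-r}\ge\eps_n(\gamma_n^--\kappa).
\]
By concavity, $\gamma^+\!\cdot\mu\le(F_r-F_0)/r$ and $\gamma^-\!\cdot\mu\ge(F_0-F_{-r})/r$. Hence $G=F_{-r}-F_r$ satisfies
\[
\sum_{n<N}\eps_nD_nG\ge\Lambda\,(Y_N-2\kappa),\qquad Y_N=\frac{2F_0-F_r-F_{-r}}{r}\ge0 .
\]
Since $|G|\le2R$, Lemma~\ref{parts} and Fatou's lemma give
\begin{equation}\label{fatou}
\E\liminf_{N\to\infty}Y_N\le6\eta+4rQ .
\end{equation}

{\it Step 3.} Fix $\delta>0$. Let $A$ be the set of $\omega\in\Omega_0$ for which some $z,z'$ with bounded loss satisfy $h_n(x'(n))-h_n(x(n))\ge\delta$ for all large $n$. Let $\omega\in A$ and $\beta>0$. By Step~1, we may assume that $z$ and $z'$ issue from $(0,b_*)$ and have loss at most $\beta$. We have $J(z;0,N)+h_N(x(N))=F_0+\ell_z(N)$, and likewise for $z'$. Using $z$ in $F_r$ and $z'$ in $F_{-r}$, we get
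\[
Y_N\ge\sum_{n<N}\mu_n\big[h_{n+1}(x'(n+1))-h_{n+1}(x(n+1))\big]-2\beta/r .
\]
Since $\Lambda\to\infty$ and $\beta$ is arbitrary, $\liminf Y_N\ge\delta$ on $A$. By \eqref{fatou}, the outer probability of $A$ is at most $(6\eta+4rQ)/\delta$. The number $Q$ does not depend on $r$. Let $r\to0$, then $\eta\to0$, and then $\delta\to0$. \qed

{\bf Proof of statements (2)--(4).}
(2) By Theorem~\ref{agree}, both kinds of agreeability are equivalent to $\ell_z\equiv0$. A weakly overtaking optimal process is finitely optimal, since otherwise one could replace an initial segment by a cheaper one.

Let $z$ be finitely optimal. For $t_0\le t<j$,
\[
W_{t_0,j}(x(t_0),x(j))=J(z;t_0,j)\ge J(z;t_0,t)+W_{t,j}(x(t),x(j)).
\]
By \eqref{limit} with $g_j=\iota_{x(j)}$, this gives $\ell_z(t)\le0$. Hence $\ell_z\equiv0$.

Now let $\ell_z\equiv0$, and let $z'$ issue from the same position. Then
\[
J(z';t_0,T)-J(z;t_0,T)=\ell_{z'}(T)-\big[\V(T,x'(T))-\V(T,x(T))\big].
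\]
Suppose that the left-hand side is less than some $-\delta<0$ for all large $T$. The bracket is at most $R$, so $\ell_{z'}$ is bounded. Since $\ell_{z'}\ge0$, the bracket exceeds $\delta$ for all large $T$. This contradicts Lemma~\ref{loss}. So $z$ is weakly overtaking optimal.

(3) This is the usual differentiability argument; compare \cite{Mane}. The number $S_{0,n+1}h_{n+1}(b_*)$ is a concave function of $\xi_{n,k}$. Almost surely, it is differentiable in this variable for all $n$ and $k$. An optimal process issuing from $(0,b_*)$ attains this infimum, so $\eps_n\int_0^1e_k(t,x(n+t))\,dt$ is a supergradient. These integrals are therefore the same for all optimal processes. As the $e_k$ span a dense subspace of $\mathcal{E}$, the motions coincide.

(4) By DPP, there are processes $z_j$ issuing from $(t_0,b)$ with $\ell_{z_j}(t_0+j)\le1/j$. Their costs are bounded on each compact interval, so their controls are bounded in $L^2$ there. Along a subsequence, the controls converge weakly in $L^2_{loc}$ and the motions converge locally uniformly. Since $f$ is affine in $u$ and $P$ is closed and convex, the limit $z$ satisfies \eqref{sys}. An integral whose integrand is continuous, bounded below and convex in $u$ is lower semicontinuous under such convergence \cite{Ioffe}. Hence $z$ is a process and $\ell_z\equiv0$. \qed

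\section{On Conditions of Lipschitz Continuity of Value Functions}\label{sec:lip}

From now on, the metric on $X$ is the Euclidean one, and we assume that the Lipschitz constants of the $e_k$ in $x$ are uniform in $t$ and summable in $k$. Then $\zeta$ is $K\eps_n$-Lipschitz in $x$ on $[n,n+1]$ for a nonrandom $K$. Below, $K$ denotes various positive constants.

\begin{proposition}\label{classes}
Each of the following classes satisfies {\rm(A1)} and {\rm(A2)}. In class {\rm(a)}, the hypothesis of Theorem~\ref{agree} on $V^T$ holds for all $\omega$. In classes {\rm(b)} and {\rm(c)}, condition {\rm(C)} holds.
\begin{itemize}
\item[(a)] The functions $f,f_0$ are bounded, $f_0$ is $K$-Lipschitz in $x$, every measurable control generates a process on $[t,\infty)$ from every position $(t,b)$, and, for some $\nu>0$,
\[
(f(t,x,u)-f(t,y,u))\cdot(x-y)\le-\nu|x-y|^2 .
\]
\item[(b)] The set $X$ is convex, $P$ is the unit ball, $\dot x=u$, and $f_0=\phi(t,x,|u|)$. Here $\phi$ is bounded, $K$-Lipschitz in its last two arguments, and nondecreasing in the last one.
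\item[(c)] The set $X$ is a flat torus of dimension $l$, embedded as a product of circles, and $\dot x=u\in P=\R^l$ in angular coordinates. The cost satisfies $|u|^2/K-K\le f_0\le K(1+|u|^2)$ and
\[
|f_0(t,x,u)-f_0(t,y,v)|\le K(1+|u|^2+|v|^2)\,(|x-y|+|u-v|).
\]
\end{itemize}
Condition {\rm(C)} is preserved when one adds to $f_0$ the total derivative of a smooth function $\Phi(t,x)$ with bounded $\partial_x\Phi$.
\end{proposition}

{\it Proof.}
Conditions (A1) and (A2) are immediate; in (b) and (c), use $u=0$.

(a) Apply the same control from $b$ and from $b'$. After time $s$, the motions are at distance at most $e^{-\nu s}|b-b'|$. So the costs differ by at most $K|b-b'|/\nu$.

(b) Let $D=\diam X>0$ and $\tau=2D$. Straight motions show that $W_{t,t+\tau}$ is finite. Let $x$ go from $(t,b)$ to $(t+\tau,c)$, and let $b'\in X$, $b'\ne b$. Set $\kappa=|b'-b|/D\le1$. Let $y$ move uniformly from $b+(b'-b)/\kappa$ to $c$ during $[t,t+\tau]$; then $|\dot y|\le1$ and $|y-x|\le2D$. Let $x'$ be the metric projection of $(1-\kappa)x+\kappa y$ onto $X$. It goes from $b'$ to $c$. The projection is nonexpansive, so
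\[
|x'-x|\le2D\kappa,\qquad|\dot x'|\le(1-\kappa)|\dot x|+\kappa\le\min\{1,|\dot x|+\kappa\}.
\]
Hence the cost of $x'$ exceeds that of $x$ by at most $K|b'-b|$.

(c) Take $\tau=1$. Straight motions show that $W_{t,t+1}$ is uniformly bounded. So nearly optimal processes satisfy $\int|u|^2\le K$. Let $w$ be a shortest angular displacement from $b$ to $b'$. The motion $x(s)+(t+1-s)w$ starts at $b'$ and has the same end as $x$. Its cost exceeds that of $x$ by at most $K|w|$.

Finally, the total derivative changes $W_{t,t+\tau}(b,c)$ by $\Phi(t+\tau,c)-\Phi(t,b)$, which is uniformly Lipschitz in $b$. \qed

Class (a) contains the capital accumulation dynamics $\dot x=-\nu x+u$, $u\in[0,U]$, of \cite[Example~7.1]{Kh} on $X=[0,U/\nu]$. For class (c), after a reversal of time, Theorem~\ref{all}(1) is a ``one force -- one solution'' theorem with a nonstationary deterministic force and a noise that may decay.

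\section{Examples}

In all examples $X=P=[-1,1]$, and the $e_k$ are as in Section~\ref{sec:lip}.

\begin{example}\label{sharp}
{\it The threshold is exact.} Let $q(x)=(3x-x^3)/2$, and consider
\[
\dot x=u,\qquad f_0=1-x^2+\frac13\,\frac{d}{dt}\big[q(x)\sin t\big].
\]
The cost is smooth, bounded and affine in $u$, and (C) holds by Proposition~\ref{classes}. So all of Theorem~\ref{all} applies if $\sum\eps_n^2=\infty$. Suppose instead that $\sum\eps_n^2<\infty$. We show that, almost surely, there is a continuum of uniformly Lipschitz value functions with $\V(0,b_*)=0$ up to the choice of normalization, no two of which differ by a constant. We also show that the normalized $V^T$ do not converge, and that from some position there is a weakly agreeable process but no agreeable one.

Set $\alpha(t)=(\zeta(t,1)+\zeta(t,-1))/2$ and $\beta(t)=(\zeta(t,1)-\zeta(t,-1))/2$. The function $\zeta-\alpha-\beta q$ vanishes at $x=\pm1$ and is $K\eps_n$-Lipschitz in $x$. So it equals $\rho(t,x)(1-x^2)$ with $|\rho|\le K\eps_n$ on $[n,n+1]$.

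The variables $\int_n^{n+1}\beta\,dt$ are independent, centered and bounded by $\eps_n$. Hence, almost surely, $B(t)=-\int_t^\infty\beta\,ds$ exists and tends to zero. Set $a(t)=\frac13\sin t+B(t)$. Since $q'=\frac32(1-x^2)$,
\[
f_0+\zeta=\alpha(t)+\frac{d}{dt}\big[a(t)q(x)\big]+(1-x^2)\Big(1+\rho-\frac32Bu\Big).
\]
Choose $t_0$ such that, for $t\ge t_0$, we have $|B|\le1/30$ and the last factor lies in $[0.9,1.1]$. Let $\tilde J$ be the integral of the last term. For $t_0\le t\le T$,
\begin{equation}\label{barrier}
\tilde J(z;t,T)\ge0.6\,|q(x(T))-q(x(t))|,\qquad|a(T)|<0.6 .
\end{equation}
Up to terms that do not depend on the process, the problem on $[t,T]$ is to minimize $\tilde J+a(T)q(x(T))$. Denote its value by $\tilde V^T(t,b)$. By \eqref{barrier}, it is optimal to stay at $\pm1$ when starting there. Therefore
\[
V^T(t_0,1)-V^T(t_0,-1)=2\big(a(T)-a(t_0)\big).
\]
The limit points of the right-hand side fill an interval. By Lemma~\ref{compact}, each of them gives a uniformly Lipschitz value function, and no two of these differ by a constant. The proof of Theorem~\ref{all}(4) gives a process from $(t_0,0)$ that is optimal in view of one of them. This process is weakly agreeable.

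Now let $z$ be any process from $(t_0,0)$, and set $t=t_0+1$. Suppose that $x(t)\ge0$, and take $T>t$ with $\sin T=1$, so that $a(T)\ge0.3$. Since $|x(t_0+s)|\le s$, we have $\tilde J(z;t_0,t)\ge0.9\cdot\frac23=0.6$. By \eqref{barrier}, $\tilde V^T(t,x(t))\ge0$. Moving to $-1$ at full speed gives $\tilde V^T(t_0,0)\le1.1\cdot\frac23-0.3$. Thus expression \eqref{regret} is at least $1/6$ for arbitrarily large $T$. If $x(t)<0$, the same holds with $\sin T=-1$. So $z$ is not agreeable.
\end{example}

\begin{example}
{\it Overtaking optimality cannot be added to Theorem~\ref{all}.} Let
\[
\dot x=u,\qquad f_0=\frac{d}{dt}\big[x\sin\pi t\big],\qquad\eps_n\to0,\qquad\sum\eps_n^2=\infty .
\]
By Proposition~\ref{classes} and Theorem~\ref{all}, an agreeable and weakly overtaking optimal process exists almost surely. However, for no $\omega$ is there an overtaking optimal one.

Indeed, let $z$ be a process on $[t_0,\infty)$. Since $|\dot x|\le1$, the inequality $x(T)\sin\pi T<-1/2$ cannot hold at two consecutive points of $\mathbb{N}+1/2$. Choose points $T_j>t_0+2$ of this set at which it fails. Take them so sparse that the intervals $I_j=[T_j-2,T_j+2]$ are disjoint and $\sum_j\int_{I_j}\|\zeta(t,\cdot)\|\,dt\le1/8$. Let $z'$ coincide with $z$ outside these intervals and satisfy $x'(T_j)=-\sin\pi T_j$. Then
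\[
J(z';t_0,T_j)-J(z;t_0,T_j)\le-\frac12+\frac14\qquad\forall j .
\]
\end{example}

\begin{example}
{\it The Lipschitz constant in Theorem~\ref{unique} must be uniform in time.} Let $\dot x=-x$ and $f_0=0$. By Proposition~\ref{classes}(a) and Lemma~\ref{compact}, there is a uniformly Lipschitz value function $\V$ for every $\omega$. For each $c\in\R$, the function $\V(t,x)+ce^tx$ is also a value function, and it is Lipschitz in $x$ for each $t$.
\end{example}

\begin{thebibliography}{99}

\bibitem{AW} M.~Aizenman, J.~Wehr, Rounding effects of quenched randomness on first-order phase transitions, Comm. Math. Phys. 130 (1990), 489--528.

\bibitem{BK} Y.~Bakhtin, K.~Khanin, On global solutions of the random Hamilton--Jacobi equations and the KPZ problem, arXiv:1708.02134.

\bibitem{BS} G.~Barles, P.E.~Souganidis, On the large time behavior of solutions of Hamilton--Jacobi equations, SIAM J. Math. Anal. 31 (2000), 925--939.

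\bibitem{Carlson} D.A.~Carlson, Uniformly overtaking and weakly overtaking optimal solutions in infinite-horizon optimal control: when optimal solutions are agreeable, J. Optim. Theory Appl. 64 (1990), 55--69.

\bibitem{CHL} D.A.~Carlson, A.B.~Haurie, A.~Leizarowitz, Infinite Horizon Optimal Control: Deterministic and Stochastic Systems, Springer, 1991.

\bibitem{DHP} P.~Dario, M.~Harel, R.~Peled, Quantitative disorder effects in low-dimensional spin systems, Comm. Math. Phys. 405 (2024).

\bibitem{EKMS} W.~E, K.~Khanin, A.~Mazel, Ya.~Sinai, Invariant measures for Burgers equation with stochastic forcing, Ann. of Math. 151 (2000), 877--960.

\bibitem{Fathi} A.~Fathi, Sur la convergence du semi-groupe de Lax--Oleinik, C. R. Acad. Sci. Paris S\'er. I 327 (1998), 267--270.

\bibitem{Halkin} H.~Halkin, Necessary conditions for optimal control problems with infinite horizons, Econometrica 42 (1974), 267--272.

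\bibitem{HM} P.J.~Hammond, J.A.~Mirrlees, Agreeable plans, in: Models of Economic Growth (J.A.~Mirrlees, N.H.~Stern, eds.), Macmillan, 1973.

\bibitem{IM} Y.~Imry, S.-K.~Ma, Random-field instability of the ordered state of continuous symmetry, Phys. Rev. Lett. 35 (1975), 1399--1401.

\bibitem{Ioffe} A.D.~Ioffe, On lower semicontinuity of integral functionals.~I, SIAM J. Control Optim. 15 (1977), 521--538.

\bibitem{IK} R.~Iturriaga, K.~Khanin, Burgers turbulence and random Lagrangian systems, Comm. Math. Phys. 232 (2003), 377--428.

\bibitem{IKZ} R.~Iturriaga, K.~Khanin, K.~Zhang, Exponential convergence of solutions for random Hamilton--Jacobi equations, arXiv:1703.10218.

\bibitem{Kh} D.~Khlopin, On Lipschitz continuity of value functions for infinite horizon problem, arXiv preprint, August 2015.

\bibitem{Mane} R.~Ma\~n\'e, Generic properties and problems of minimizing measures of Lagrangian systems, Nonlinearity 9 (1996), 273--310.

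\bibitem{Z} A.J.~Zaslavski, Turnpike Properties in the Calculus of Variations and Optimal Control, Springer, 2006.

\end{thebibliography}

\end{document}
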